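# Approximation schemes for profit and profitability in planar uncapacitated facility location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bi-objective location model of Myung, Kim and Tcha, in which a firm maximizes both its net profit and its rate of return and may leave customers unserved. Suppose that sites and customers lie in the Euclidean plane, the price and the unit production cost are uniform, and transportation cost equals distance. For arbitrary fixed costs and demands, we give a polynomial-time approximation scheme for the whole efficient frontier. Every feasible solution is matched within a factor $1-\varepsilon$ in both objectives, however small the profit is relative to the revenue. The minimum-profit requirement is met within the same factor. With site-dependent production costs, in the plane or on a planar network, we obtain the same guarantee in quasi-polynomial time. In three dimensions, approximating the net profit within $m^{1-\varepsilon}$ is NP-hard, where $m$ is the number of sites.

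*Keywords:* Location; Bi-objective; Net profit; Approximation scheme

## 1. Introduction

The uncapacitated facility location problem (UFLP) can be posed in terms of cost or of profit. The choice makes no difference to an exact algorithm, but it matters greatly to an approximate one. Net profit is the difference of two large amounts, and a solution within one percent of the minimum cost may lose money.

Myung, Kim and Tcha [20] proposed a bi-objective version (BUFLP) that maximizes the net profit together with the profitability of the investment. Related ratio models appear in [5,7]. The aim of [20] was to approximate the efficient frontier, and its procedure does so by solving a sequence of NP-hard parametric problems exactly. The solutions produced are efficient. However, the procedure has no polynomial time bound, and it can miss parts of the frontier by a wide margin.

Known approximation results do not fill this gap, even for the profit objective alone. Cost minimization has approximation schemes in fixed dimension [4,11] and on planar networks [12], but their error is a fraction of the cost. The guarantees of Cornuéjols, Fisher and Nemhauser [13] and of Ageev and Sviridenko [2] apply to profit measured from a lower reference value. Feige et al. [15] treat the true net profit, which is inapproximable in general, and their guarantee tends to zero with the rate of return. Even for budgeted coverage by disks, where no cost is subtracted, the recent polynomial-time factor of Bhore, Chan and Manurangsi [6] is $1-1/e+\Omega(1)$.

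We prove three results.

1. In the Euclidean plane, with a uniform price and a uniform production cost, the whole frontier has a polynomial-time approximation scheme (Theorem 7). To our knowledge, no such scheme was known even for net profit alone.
2. With site-dependent production costs, in the plane or on a planar network, the frontier has a quasi-polynomial-time approximation scheme (Theorem 10).
3. In three dimensions, where cost minimization still has an approximation scheme, net profit is as hard to approximate as a maximum independent set. In the plane, neither of the two losses of $\varepsilon$ can be removed unless P = NP (Theorem 13).

The closest technical precedent for the first result is the scheme of Li and Jin [17] for minimum-weight cover by unit disks; see [9,14] for unit squares. From them we take the idea of fixing a few disks, arranging the remaining pieces along paths, and sweeping all pieces together. Their method buys extra disks for a small fraction of the total cost, which in our problem could exceed the whole profit. It also needs only to cover each customer, whereas our revenue depends on the distance to the supplier. We therefore use only facilities of the solution being approximated, and we preserve the margin of each retained customer up to a *relative* error. Lemmas 1 and 3 make this possible. The second result adapts the separator method of [1,19,22].

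Section 2 states the model and reduces the frontier problem to a search over plans. Sections 3 and 4 develop the two schemes. Section 5 gives examples, Section 6 proves the complexity results, and Section 7 concludes.

## 2. Model formulation

Let $I$ be a set of $m$ sites and $J$ a set of $n$ customers. Site $i$ has fixed cost $f_i>0$, customer $j$ has demand $D_j\ge0$, the unit price is $p$, and $t_{ij}$ is the unit production and transportation cost. The minimum required profit is $\pi_o>0$. All input numbers, including coordinates, are rational. As in [20], a customer need not be served.

Put $r_{ij}=D_j\max\{0,p-t_{ij}\}$. For a set $S$ of open sites, let

$$CI(S)=\sum_{j\in J}\max_{i\in S}r_{ij},\qquad IN(S)=\sum_{i\in S}f_i,$$

where an empty maximum is zero. The net profit is $NP(S)=CI(S)-IN(S)$, and the profitability is $PI(S)=NP(S)/IN(S)$. The model is

$$\text{(BP)}\qquad \max\,[\,NP(S),\,PI(S)\,]\quad\text{s.t.}\quad NP(S)\ge\pi_o .$$

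Fix $0<\varepsilon<1$. In the spirit of [21], a list of site sets is an **$\varepsilon$-frontier** if, for every feasible $S$, it contains a set $S'$ with

$$NP(S')\ge(1-\varepsilon)NP(S),\qquad PI(S')\ge(1-\varepsilon)PI(S),\qquad IN(S')\le(1+\varepsilon)IN(S).$$

The second inequality implies the same guarantee for the index $CI/IN=1+PI$ used in [20]. The set $S'$ is only guaranteed a profit of $(1-\varepsilon)\pi_o$. Some relaxation is needed, since feasibility is NP-hard to decide (Theorem 13). Throughout the paper,

$$K=\max\{100,\lceil 30/\varepsilon\rceil\}.$$

Call $S$ *irredundant* if closing any one of its sites strictly lowers $NP$. Every feasible set has an irredundant subset with at least as much profit and no more investment. It therefore suffices to match irredundant sets.

For such a set $S$, let $b(j)$ be the site of $S$ with the least $t_{ij}$, ties going to the smallest index. Customer $j$ is a *client* of $b(j)$ if $r_{b(j)j}>0$. Let $J_i$ be the set of clients of $i$, and define the *share* of $i$ by

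$$w_i=\sum_{j\in J_i}r_{ij}-f_i .$$

Write $w(T)=\sum_{i\in T}w_i$, so that $w(S)=NP(S)$. The first lemma shows that small relative losses from moving clients between open sites are small relative to profit as well as to revenue.

**Lemma 1.** *Let $S$ be irredundant. Then every share is positive. Moreover, let $T\subseteq S$ and $0\le\kappa\le1/2$. Suppose that each client $j$ of a site of $T$ is assigned to some $\sigma(j)\in T$ with $r_{\sigma(j)j}\ge(1-\kappa)r_{b(j)j}$. Then the revenue of this assignment minus $IN(T)$ is at least $(1-2\kappa)w(T)$.*

**Proof.** Let $r'_j=\max\{r_{ij}: i\in S\setminus\{b(j)\}\}$. For each $i\in S$,

$$0<NP(S)-NP(S\setminus\{i\})=w_i-\sum_{j\in J_i}r'_j. \tag{1}$$

In particular, $w_i>0$. Nothing is lost on $j$ when $\sigma(j)=b(j)$. Otherwise $r'_j\ge r_{\sigma(j)j}\ge r_{b(j)j}/2$, so the loss on $j$ is at most $2\kappa r'_j$. By (1), the total loss is at most $2\kappa w(T)$. □

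A *plan* consists of a list of payments, each opening a site at its fixed cost, and an assignment of some customers to sites that were paid for. A site may be paid for more than once. The *value* of a plan is its revenue minus its payments. The set of paid sites has net profit at least this value, and investment at most the sum of the payments.

A family $\mathcal F$ of plans is *adequate* if, for every irredundant feasible $S$, it contains a plan that

- pays only for sites of $S$, each at most once, and
- has value at least $(1-28/K)NP(S)$.

The *size problem* for $\mathcal F$ is the following. Given rational revenues, positive integer sizes $q_i$ and an integer $q$, find a most valuable plan in $\mathcal F$ whose payments have total size $q$, if one exists.

**Lemma 2.** *If $\mathcal F$ is adequate, an $\varepsilon$-frontier is obtained by solving polynomially many size problems with $q\le(2K+1)m$.*

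**Proof.** Round each $r_{ij}$ down to a nonnegative rational number, with error at most $\pi_o/(Kn)$. For every $\Lambda$ of the form $2^t\min_i f_i$, with $t=0,1,\dots$ and $\Lambda\le\sum_i f_i$, use the sizes $q_i=\lceil Kmf_i/\Lambda\rceil$. Solve the size problem for every $q\le(2K+1)m$, and list the resulting site sets.

Given an irredundant feasible $S$, choose $\Lambda$ with $\Lambda\le IN(S)<2\Lambda$. The plan supplied by adequacy has size

$$q\le Km\,IN(S)/\Lambda+m\le(2K+1)m .$$

The set $S'$ listed for this pair $(\Lambda,q)$ satisfies

$$IN(S')\le\frac{q\Lambda}{Km}\le\Big(1+\frac1K\Big)IN(S),\qquad NP(S')\ge\Big(1-\frac{28}K\Big)NP(S)-\frac{\pi_o}K\ge\Big(1-\frac{29}K\Big)NP(S).$$

Hence $PI(S')\ge(1-30/K)PI(S)$. □

## 3. Generating near-efficient solutions in the plane

In this section, sites and customers are points of the plane and $t_{ij}=c+|i-j|$, with a common production cost $c<p$. After rescaling lengths and demands, we have

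$$r_{ij}=D_j\max\{0,\mu_i(j)\},\qquad\text{where }\mu_i(x)=1-|x-i|.$$

We call $\mu_i(x)$ the *margin* of $i$ at $x$. The sites of an irredundant set occupy distinct points. Put

$$\kappa=1/K,\qquad\gamma=1/K^3,\qquad\delta=\kappa\gamma/250 .$$

Angles between lines are measured in $[0,\pi/2]$.

We first work inside one *district* $\Delta$, a half-open square of side $K$. Even there, a good solution may need arbitrarily many facilities (see Section 5). We show that a bounded number of them, the *anchors*, either serve a customer almost optimally or reveal the line on which its supplier approximately lies.

Let $\emptyset\ne N\subseteq T\subseteq\Delta$, with $T$ finite. For $x\in\Delta$, let $b$ be a nearest point of $T$ and $a$ a nearest point of $N$. The pair $(x,b)$ is *critical* if

$$\mu_b(x)>0\quad\text{and}\quad\mu_a(x)<(1-\kappa)\mu_b(x).$$

**Lemma 3.** *Every finite nonempty $T\subseteq\Delta$ has a nonempty subset $N$ of at most $k_0=O(K^{30})$ points with the following properties.*

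*(i) If $(x,b)$ is critical, then $|x-b|\ge1-\gamma$, and the lines $xa$ and $xb$ form an angle of at most $\gamma$.*

*(ii) If $(x,b)$ and $(x',b)$ are critical, then the lines $bx$ and $bx'$ form an angle of at most $\gamma$.*

**Proof.** Partition $\Delta$ into $(500K^5)^2$ square cells of side $\delta/2$. For a cell $Q$ meeting $T$, put $\mu_Q=\max_{i\in T\cap Q}\mu_i$. Consider each ordered triple $(C,Q,Q')$ of cells, not necessarily distinct, in which $Q$ and $Q'$ meet $T$. Choose a point $v$ in the closure of $C$ that minimizes

$$\Phi(y)=|\mu_Q(y)|+|\mu_{Q'}(y)|,$$

and put into $N$ a point of $T\cap Q$ nearest to $v$. Also put into $N$ every point of $T$ whose Voronoi region with respect to $T$ has area at least $\gamma/8$ inside $\Delta$. Then $|N|\le k_0:=(500K^5)^6+8K^5$.

(i) Write $\mu=\mu_b(x)$ and $g=\mu-\mu_a(x)$, so that $g>\kappa\mu>0$. The cell of $b$ contains an anchor, and hence $g\le\delta$. It follows that $\mu<\delta/\kappa<\gamma$, and therefore

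$$|x-a|\ge|x-b|\ge1-\gamma\ge0.8 .$$

Let $C,Q,Q'$ be the cells containing $x,b,a$, respectively. Let $v$ and $i^*\in Q$ be the point and the anchor chosen for this triple. Let $e$ and $e'$ be the unit vectors along $x-b$ and $x-a$.

For $i\in T\cap Q$ and $y$ in the closure of $C$, the vector $y-i$ is within $2\delta$ of $x-b$. Its unit vector is therefore within $4\delta/0.8=5\delta$ of $e$. Thus $\mu_i(y)+\langle e,y\rangle$ is $5\delta$-Lipschitz on the closure of $C$. Taking a maximum, so is $\mu_Q(y)+\langle e,y\rangle$. The same holds for $\mu_{Q'}(y)+\langle e',y\rangle$.

Suppose that the angle $\alpha$ between the two lines exceeds $\gamma$. For every vector $z$,

$$|\langle e,z\rangle|+|\langle e',z\rangle|\ge|z|\sin\alpha\ge\gamma|z|/2 .$$

Since $10\delta\le\gamma/4$, we obtain

$$\frac{\gamma}{4}|x-v|\le|\mu_Q(x)-\mu_Q(v)|+|\mu_{Q'}(x)-\mu_{Q'}(v)|\le\Phi(x)+\Phi(v)\le2\Phi(x). \tag{2}$$

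Now $\mu_Q(x)=\mu$ and $\mu-g\le\mu_{Q'}(x)\le\mu$. Hence $\Phi(x)\le2\mu+g\le3g/\kappa$. The function $\mu_Q-\mu_{i^*}$ is $10\delta$-Lipschitz on the closure of $C$ and vanishes at $v$. By (2),

$$g\le\mu_Q(x)-\mu_{i^*}(x)\le10\delta|x-v|\le\frac{80\delta}{\gamma}\Phi(x)\le\frac{240\delta}{\kappa\gamma}\,g<g,$$

a contradiction.

(ii) The triangle $bxx'$ lies in $\Delta$ and in the convex Voronoi region of $b$. If the angle exceeds $\gamma$, its area is at least $\frac12(0.8)^2\gamma/2>\gamma/8$. Then $b\in N$, and no pair $(x,b)$ is critical. □

We next divide the customers of $\Delta$ into groups. The construction uses only $N$ and two shifts $h_1,h_2\in\{0,\dots,K-1\}$, so an algorithm can carry it out without knowing $T$.

*Labels.* For each customer $j$, fix a nearest anchor $a(j)$. Fix also a residue $\ell_j$ modulo $K^3$ such that the line through $j$ and $a(j)$ is within angle $\pi/K^3$ of the direction $\pi\ell_j/K^3$. Finite precision suffices to find one. If $j$ and $a(j)$ coincide, take $\ell_j=0$.

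*Sectors.* Cut the cyclic sequence of residues into $K^2$ blocks of $K$ consecutive residues, starting at $h_1$. These blocks are the *sectors*. For each sector, fix a rational unit vector $e$ whose direction lies between the first and last directions of the sector. Such vectors exist because rational points are dense on the unit circle. The sector uses the coordinates $X(x)=\langle e^\perp,x\rangle$ and $Y(x)=\langle e,x\rangle$.

*Boxes.* For each sector, the lines on which $X$ or $Y$ belongs to $h_2/K^2+\frac1K\mathbb Z$ divide the plane into half-open *boxes*. This grid is invariant under translation by $2e$.

*Groups and links.* A *group* consists of the customers of $\Delta$ whose labels lie in a given sector and whose positions lie in a given box of that sector. A group may be empty. Each group is ordered by $X$, with ties broken by index. A *link* is a pair of groups of one sector whose boxes are $B$ and $B+2e$.

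At most $4K^4$ boxes of a sector meet $\Delta$. Thus there are at most $4K^6$ nonempty groups, and at most $8K^6$ links contain a customer.

Now let $S$ be irredundant. Let $T\subseteq S$ be a nonempty set of sites whose open unit disks lie in $\Delta$, and take $N$ from Lemma 3. A client $j$ of $b\in T$ is *critical* if the pair $(j,b)$ is critical. Anchors have no critical clients.

A site $b\in T$ with critical clients is *regular* if some link contains all of them, and the two boxes of this link contain $b-e$ and $b+e$. This link is unique. Let $T_\lambda$ be the set of regular sites belonging to link $\lambda$. A site of $T$ is *retained* if it is regular or has no critical client.

**Lemma 4.** *For some $h_1,h_2$, the retained sites have total share at least $(1-22/K)w(T)$.*

**Proof.** Choose the shifts independently and uniformly, and consider a site $b$ with critical clients. By Lemma 3, the label directions of any two of these clients form an angle of at most $2\pi/K^3+3\gamma<3\pi/K^3$. Their labels thus differ cyclically by at most two, and all lie among five consecutive residues. At most four values of $h_1$ split them between sectors.

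Suppose that they lie in one sector, with vector $e$. For each critical client $j$, the line $bj$ makes an angle of at most $\gamma+\pi/K^2$ with $e$. Also $1-\gamma\le|j-b|<1$. Hence $j$ lies within $2\gamma+\pi/K^2\le4/K^2$ of $b+e$ or of $b-e$.

The closed disk of radius $4/K^2$ about $b+e$ meets a grid line for at most 18 values of $h_2$, nine for each coordinate. For every other value it lies in one box. By periodicity, so does the corresponding disk about $b-e$, and then $b$ is regular.

Each site is therefore retained with probability at least $1-22/K$. Shares are positive, so averaging proves the lemma. □

Order each $T_\lambda$ by $X$, with ties broken by index. Within a link, the nearest supplier can be replaced by one that moves monotonically through this order.

**Lemma 5.** *If $T_\lambda\ne\emptyset$, there is a map $\sigma_\lambda$ from the customers of $\lambda$ to $T_\lambda$ that is nondecreasing on each of the two groups. It satisfies $\mu_{\sigma_\lambda(j)}(j)\ge(1-\kappa)\mu_b(j)$ for every $b\in T_\lambda$ with $\mu_b(j)>0$.*

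**Proof.** For $i\in T_\lambda$ and a customer $j$ of $\lambda$, put $\xi=X(j)-X(i)$ and $\eta=|Y(j)-Y(i)|$. Since $j$ shares a box with $i+e$ or $i-e$, we have $|\xi|\le1/K$ and $|\eta-1|\le1/K$. Define

$$d_i(j)=\sqrt{1-\xi^2}-\eta,$$

and let $\sigma_\lambda(j)$ be the first site of $T_\lambda$ that maximizes $d_i(j)$.

Within one group, $Y(j)-Y(i)$ has the same sign for all $i$ and $j$. Hence $d_{i'}(j)-d_i(j)$ depends on $j$ only through $X(j)$. If $i$ precedes $i'$, this difference is nondecreasing in $X(j)$, because $\sqrt{1-\xi^2}$ is concave. Once $i'$ is strictly better than $i$, it therefore remains so for all later customers of the group. This proves monotonicity.

For the margins, observe that

$$\mu_i(j)=d_i(j)\cdot\frac{\sqrt{1-\xi^2}+\eta}{1+\sqrt{\xi^2+\eta^2}} .$$

The denominator is at least one, and it exceeds the numerator by an amount between $0$ and $\xi^2+\xi^2/(2\eta)\le2/K^2$. The fraction thus lies in $[1-\kappa,1]$. If $\mu_b(j)>0$, it follows that

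$$\mu_{\sigma_\lambda(j)}(j)\ge(1-\kappa)d_{\sigma_\lambda(j)}(j)\ge(1-\kappa)d_b(j)\ge(1-\kappa)\mu_b(j).\qquad\square$$

**Lemma 6.** *The customers of $\Delta$ have a linear order that extends the order of every group and along which every $\sigma_\lambda$ is nondecreasing on its domain.*

**Proof.** For each link with $T_\lambda\ne\emptyset$, merge its two groups according to the values of $\sigma_\lambda$. By Lemma 5, this can be done without changing the order of either group.

A box $B$ is linked only to $B-2e$ and $B+2e$. These links therefore arrange the groups into disjoint paths. Consider one path $G_1,G_2,\dots$, and suppose that $G_1\cup\dots\cup G_t$ has been ordered consistently with its merged orders. This order and the merged order of $G_t\cup G_{t+1}$ agree on $G_t$. Insert the members of $G_{t+1}$, in their own order, into the prescribed gaps before, between and after the members of $G_t$. The result extends both orders. Continue along the path, and then concatenate the paths. □

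We can now prove the main result.

**Theorem 7.** *Suppose that sites and customers lie in the Euclidean plane and $t_{ij}=c+|i-j|$. For arbitrary demands and positive fixed costs, an $\varepsilon$-frontier of (BP) can be computed deterministically in time $(m+n)^{O(\varepsilon^{-30})}$ times a polynomial in the input length.*

**Proof.** Fix a district, a nonempty set $N$ of at most $k_0$ sites in it, and shifts $h_1,h_2$. A *sweep* first pays for $N$. It has $8K^6$ registers, initially empty, each able to hold one site. It repeats the following steps until all customers of the district have been processed.

1. Take the first unprocessed customer of some group.
2. Optionally, pay for a site and load it into a register, overwriting the previous contents.
3. Assign the customer to a site in $N$ or in a register, or leave it unassigned.

For $h\in\{0,\dots,K-1\}$, divide the plane into districts by the lines on which a coordinate belongs to $h+K\mathbb Z$, as in the shifting method of [16]. A plan of $\mathcal F$ chooses one $h$ and then, in each district containing customers, either a sweep or the empty plan.

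*The family is adequate.* Let $S$ be irredundant and feasible. The open unit disk of a site meets a district boundary for at most four values of $h$. For some $h$, the sites whose disks meet no boundary therefore have total share at least $(1-4/K)NP(S)$.

In each district, let $T$ be the set of these sites lying in it. If $T$ is empty, use the empty plan. Otherwise choose $N$ by Lemma 3 and the shifts by Lemma 4. Assign each noncritical client $j$ of a retained site to $a(j)$. Assign each critical client $j$ of a site in $T_\lambda$ to $\sigma_\lambda(j)$. Leave all other customers unassigned. Every supplier used is retained, and every assigned client keeps at least a fraction $1-\kappa$ of its revenue.

A sweep realizes this assignment. Reserve one register for each link with $T_\lambda\ne\emptyset$, and process the customers in the order of Lemma 6. When $\sigma_\lambda(j)$ is needed, load it into the register of $\lambda$ unless it is already there. By monotonicity, an overwritten site is never needed again. The sets $T_\lambda$ and $N$ are pairwise disjoint, so no site is paid for twice. By Lemma 1, the combined plan has value at least

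$$\Big(1-\frac2K\Big)\Big(1-\frac{22}K\Big)\Big(1-\frac4K\Big)NP(S)\ge\Big(1-\frac{28}K\Big)NP(S).$$

*The size problem is polynomially solvable.* The state of a sweep consists of its position in each group, the contents of its registers, and the total size paid. There are at most

$$(n+1)^{4K^6}(m+1)^{8K^6}\big((2K+1)m+1\big)$$

states. Each step advances one position, so the best sweep of each size is a longest path in an acyclic graph. There are at most $(m+1)^{k_0}K^2$ choices of $N,h_1,h_2$. Values and sizes add over the at most $n$ districts, so the usual knapsack recursion combines their tables. Lemma 2 completes the proof. □

The whole procedure is summarized below.

```
Algorithm frontier;
begin
  for each scale Λ of Lemma 2 and each shift h do
  begin
    for each district containing a customer do
      for each N, h1, h2 do
      begin
        form the groups;
        compute the best sweep of each size;
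      end;
    combine the districts by the knapsack recursion;
    output the site set of the best plan of each size;
  end;
end;
```

## 4. Generating near-efficient solutions on planar networks

Now let sites and customers be located at vertices of a connected planar graph $G$ with $\nu\ge3$ vertices and positive edge lengths. Let $t_{ij}=c_i+d(i,j)$, where $c_i\ge0$ is the production cost at $i$ and $d$ is the shortest-path distance. By deleting redundant edges and adding sufficiently long ones, we may assume that $G$ is a simple plane triangulation.

Each vertex $v$ ranks the sites by $c_i+d(i,v)$, with ties broken by index. Fix a shortest-path tree for every site $s$. Its path from $s$ to $v$ is a *spoke* with *origin* $s$. The triangle inequality gives:

$$\text{if $u$ is on the spoke from $s$ to $v$ and $i$ precedes $s$ at $u$, then $i$ precedes $s$ at $v$.} \tag{3}$$

For a nonempty set $R$ of sites, let $V_s(R)$ be the set of vertices at which $s$ comes first in $R$. By (3), each nonempty $V_s(R)$ spans a subtree, rooted at $s$, of the tree of $s$. These subtrees form a spanning forest of $G$.

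Following [19,22], we cut the network along spokes of a sample of the solution. The separator that we need follows from a variant of the argument of Alon, Seymour and Thomas [3].

**Lemma 8.** *Let $k$ be a positive integer and $F$ a spanning forest of $G$ with fewer than $k^2$ trees. Give the vertices nonnegative weights of total $W>0$. Then some cycle has at most $4k+1$ edges outside $F$ and has weight at most $2W/3$ strictly on each side.*

**Proof.** In this proof, the length of a path or cycle is its number of edges outside $F$. Consider the cycles of length at most $4k+1$ with weight at most $2W/3$ strictly outside. The outer triangle is one. Choose such a cycle $C$ enclosing the fewest faces, and let $\ell$ be its length. Suppose that the weight $W'$ strictly inside $C$ exceeds $2W/3$.

A *crossing path* joins two vertices of $C$ through its interior, and forms two cycles with the arcs of $C$. These cycles cannot both have length at most $4k+1$. Otherwise the one with the heavier interior would enclose fewer faces and have outside weight at most $W-W'/2<2W/3$.

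This has two consequences. First, an inner triangle on an edge of $C$ supplies a crossing path with at most two edges, so $\ell\ge4k$. Second, no crossing path is shorter than both arcs. Distances between vertices of $C$ within the closed disk therefore equal their distances along $C$.

Deleting the edges outside $F$ splits $C$ into paths $C_0,\dots,C_{\ell-1}$, in cyclic order. For $1\le t\le k$, let $L_t$ be the set of vertices at distance $t$ from $C_0$ within the disk. This set separates $C_0$ from $C_{2k}$ in the disk and meets $C$ exactly in $C_t\cup C_{\ell-t}$. In a triangulated disk, a set separating two boundary vertices contains a path joining the two boundary arcs between them. Thus $L_t$ contains a path from $C_t$ to $C_{\ell-t}$.

The ends of this path are at distance $2t$. It therefore meets at least $2t+1$ components of the restriction of $F$ to the disk, all of which lie in $L_t$. At most two of them meet $C$, and the others are entire trees of $F$. Hence $F$ has at least $\sum_{t=1}^k(2t-1)=k^2$ trees, a contradiction. □

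**Lemma 9.** *Let $S$ be irredundant, $\emptyset\ne T\subseteq S$, $0<\beta<1$ and $k=\lceil21\beta^{-1}\ln\nu\rceil$. There are at most $10k$ spokes, with origins in $T$, such that:*

*(i) the sites $i\in T$, other than the origins, for which $V_i(S)$ meets a spoke have total share at most $\beta w(T)$;*

*(ii) after the vertices of the spokes are deleted, the sites of $T$ in any one component have total share at most $\frac23w(T)$.*

**Proof.** Put $\rho=\beta/(10k)$. Draw $k^2-1$ sites independently from $T$, with probabilities proportional to their shares. For a vertex $v$, consider the shortest initial segment of its ranking of $T$ with share at least $\rho w(T)$. The sample misses this segment with probability at most $e^{-\rho(k^2-1)}<1/\nu$. Hence there is $R\subseteq T$, with $|R|<k^2$, such that at every vertex the sites of $T$ preceding the first site of $R$ have share less than $\rho w(T)$.

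Apply Lemma 8 to the forest formed by the regions $V_s(R)$, placing weight $w_i$ at each $i\in T$. For each endpoint $v$ of a non-forest edge of the cycle, take the spoke to $v$ from its first site in $R$. These at most $8k+2\le10k$ spokes cover the vertices of the cycle, which proves (ii).

Suppose that $i\in T\setminus\{s\}$ and that $V_i(S)$ meets the chosen spoke from $s$ to $v$. By (3), $i$ precedes $s$ at $v$. Each spoke therefore contributes less than $\rho w(T)$ to the total in (i). □

**Theorem 10.** *Let $t_{ij}=c_i+d(i,j)$ on a planar network with $\nu$ vertices. For fixed $\varepsilon$, an $\varepsilon$-frontier of (BP) can be computed deterministically in time $(m+\nu)^{O(\log^3(m+\nu))}$ times a polynomial in the input length. The same holds, with $n$ in place of $\nu$, when $d$ is the Euclidean or rectilinear distance in the plane.*

**Proof.** Put $H=\lceil\log_{3/2}(Km)\rceil$ and $\beta=1/(KH)$, and take $k$ as in Lemma 9. The plans of $\mathcal F$ are produced by a recursion on vertex sets, starting with all of $G$ at depth zero.

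A call on a set $U$ may assign customers in $U$ to sites paid for by that call or its ancestors. It has two options:

- Stop, and assign any of the customers in $U$.
- If its depth is less than $H$, choose at most $10k$ spokes and pay once for each origin. Assign any of the customers in $U$ that lie on the spokes. Then recurse on $U\cap C$ for each component $C$ of $G$ minus the spokes.

Enumerating the choices takes $(m+\nu)^{O(kH)}$ calls. Combining sibling calls by the knapsack recursion solves the size problem. For fixed $\varepsilon$, we have $kH=O(\log^3(m+\nu))$.

To prove adequacy, fix an irredundant feasible $S$. Associate with each call a set $T\subseteq S$ such that $V_i(S)\subseteq U$ for all $i\in T$. Start with $T=S$. Stop if $T$ is empty or the depth is $H$. Otherwise use the spokes of Lemma 9, pay for their origins, and discard the sites described in part (i). Every other site of $T$ has a connected region that contains the site and avoids the spokes. Pass it to the call containing that region.

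The sets $T$ at any one depth are disjoint. The discarded sites therefore have total share at most $H\beta\,NP(S)=NP(S)/K$. At depth $H$, at most $m$ sets are nonempty, and each has share at most $NP(S)/(Km)$. Every site that is neither discarded nor left at depth $H$ is paid for once, and all its clients can be assigned to it. The plan has value at least $(1-2/K)NP(S)$, so Lemma 2 applies.

For points in the plane, draw every site–customer segment, merge overlaps, and put vertices at endpoints and crossings, as in [22]. This planar network has polynomial size and preserves all site–customer distances. In the Euclidean case, round the edge lengths up so finely that every $NP(S)$ falls by at most $\varepsilon\pi_o/2$. Then run the network algorithm with accuracy $\varepsilon/2$ and minimum profit $\pi_o/2$. □

## 5. Illustrative examples

(i) Take three widely separated sites, each with its own customer. Let the revenues be $10,20,210$, the fixed costs $1,10,100$, and $\pi_o=1$. Table 1 lists the efficient solutions and the values $1\le\theta\le10$ for which they maximize $CI-\theta\,IN$, the parametric objective of [20].

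**Table 1.** Efficient solutions of the first example

| Open sites | $NP$ | $PI$ | Range of $\theta$ |
|---|---|---|---|
| $\{1,2,3\}$ | 129 | 1.16 | $[1,\,2]$ |
| $\{1,3\}$ | 119 | 1.18 | $[2,\,2.1]$ |
| $\{1,2\}$ | 19 | 1.73 | none |
| $\{1\}$ | 9 | 9.00 | $[2.1,\,10]$ |

Every parametric solution is more than 30% worse than $\{1,2\}$ in one objective. This is why Lemma 2 keeps a separate table entry for each level of investment.

(ii) In the normalization of Section 3, put $m$ sites at $(i\tau,0)$ and $2m$ customers at $(i\tau,\pm(1-\tau^2/4))$, where $\tau>0$ is small. Each customer has positive margin only at its own site. Choose the demands so that each customer yields revenue $R>1$, and let $f_i=2R-1$.

The most profitable solution opens all $m$ sites, although they fit in an arbitrarily small disk. Losing one client of a site, or paying for the site twice, turns its unit profit into a loss. For small $\tau$ and most shifts, the upper and lower customers form the two groups of one link. A sweep with one register alternates between these groups, pays for each site once, and earns the full profit $m$.

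## 6. Complexity results

In this section $p=1$ and $t_{ij}=|i-j|$. The *conflict graph* of an instance joins two sites when some customer is at distance less than one from both. We use the standard encoding of independent sets by facilities that make each other unprofitable (cf. [15]).

**Lemma 11.** *Suppose that every site has a customer at distance less than one, and let $\theta\in\{1,2\}$. One can choose demands and fixed costs in polynomial time so that $Z=CI-\theta\,IN$ has the following properties.*

*(i) Every independent set $S$ of the conflict graph satisfies $Z(S)\ge|S|$.*

*(ii) From any $S$ one can extract, in polynomial time, an independent set $S_0$ with $Z(S)\le(1+\frac1{2m})|S_0|$.*

**Proof.** A positive margin is at least $(1-|i-j|^2)/2$, a positive rational number of polynomial length. We can thus choose a common demand that makes every positive $r_{ij}$ at least two. Choose rational $f_i>0$ with

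$$1\le\sum_jr_{ij}-\theta f_i\le1+\frac1{2m}.$$

The function $Z$ is additive on independent sets, which gives (i). If two sites of $S$ share a customer $j$, close one with the smaller or equal $r_{ij}$. The revenue from $j$ is unchanged, so $Z$ rises by at least $2-3/2$. Repeating this step gives (ii). □

Chan and Grant [8] obtained APX-hardness results for unit balls in three dimensions by representing a restricted class of set systems. For our purpose we represent arbitrary graphs.

**Lemma 12.** *Every graph on $\{1,\dots,m\}$ is the conflict graph of an instance in $\mathbb R^3$ in which each site has a customer at distance less than one. Rational coordinates can be computed in polynomial time.*

**Proof.** Put $M=8m^2$ and $\tau=M^{-5m}$. Place site $i$ at

$$s_i=\Big(\tau i,\ \tfrac12\tau^2i^2+\tau^4A_i,\ \tau^3B_i\Big),\qquad A_i=\frac{i^4}8-\frac{i^2M^{2i}}4,\quad B_i=\frac{i^2M^i}2 .$$

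For $1\le a\le b\le m$, put $\phi=M^b$ and

$$x_{ab}=\Big(\tau^3U,\ 1-\tfrac12\tau^2\phi^2+\tau^4W,\ \tau\phi\Big),\qquad U=\frac{a\phi^2}2,\quad W=\frac{(2a^2-1)\phi^2-\phi^4}8 .$$

Expanding the squares gives

$$|s_i-x_{ab}|^2-1=\tfrac12\tau^4\phi^2E_i+\tau^6\big[U^2+B_i^2-(\phi^2+i^2)(W-A_i)\big]+\tau^8(W-A_i)^2, \tag{4}$$

where

$$E_i=i^2(1-M^{i-b})^2-2ai+a^2-\tfrac12 .$$

For $i\in\{a,b\}$ we have $E_i\le-1/2$. For every other $i$, we have $(1-M^{i-b})^2\ge1-2/M$, and hence

$$E_i\ge(i-a)^2-\tfrac12-2m^2/M\ge\tfrac14 .$$

Since $\phi\ge8$, the first term on the right of (4) has absolute value at least $8\tau^4$. Each of $|U|,|W|,|A_i|,|B_i|$ and $\phi^2+i^2$ is at most $M^{4m}$. The remaining terms therefore have total absolute value at most $8\tau^6M^{8m}<8\tau^4$. Thus $|s_i-x_{ab}|<1$ exactly when $i\in\{a,b\}$.

Use a customer $x_{aa}$ for each vertex $a$, and a customer $x_{ab}$ for each edge with $a<b$. □

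We rely on three published results. For each $\varepsilon>0$, approximating a maximum independent set of an $m$-vertex graph within $m^{1-\varepsilon}$ is NP-hard [23]. Deciding whether a unit disk graph, given by its centers, has an independent set of size $k$ is NP-hard [10]. The latter problem is also W[1]-hard with parameter $k$ [18].

**Theorem 13.**

*(i) In $\mathbb R^3$, for every $\varepsilon>0$, it is NP-hard to approximate the maximum net profit within a factor $m^{1-\varepsilon}$.*

*(ii) In the plane, maximizing the net profit exactly and deciding the feasibility of (BP) are NP-hard. Unless FPT = W[1], the net profit has no approximation scheme running in time $g(1/\varepsilon)$ times a fixed polynomial, for any computable $g$.*

*(iii) In the plane, it is NP-hard to approximate $\max\{NP(S):PI(S)\ge1\}$ within any constant factor.*

**Proof.** (i) Combine Lemmas 11 and 12, with $\theta=1$ and $\pi_o=1$. The maximum profit is at least the independence number, and a solution of profit $z$ yields an independent set of size at least $2z/3$. Now apply [23] with $\varepsilon/2$.

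(ii) Take a unit disk graph. After a slight rescaling if necessary, two centers are adjacent exactly when their distance is less than two. Put a site and a customer at each center, and a customer at the midpoint of each adjacent pair. The conflict graph is the given graph.

Apply Lemma 11 with $\theta=1$. The maximum profit is at least $k$ if there is an independent set of size $k$, and at most $k-1/2$ otherwise. Taking $\pi_o=k$ proves NP-hardness. An approximation with $\pi_o=1$ and $\varepsilon=1/(3k)$ also distinguishes the two cases, which proves the second statement.

(iii) Use the same points with $\theta=2$ and $\pi_o=1$, and let $D$ be their total demand. Any single site satisfies $PI\ge1$. Given a proposed approximation factor $C$, add a distant site $0$ with fixed cost $f_0>\max\{k,CD\}$. At the same place, add a customer of demand $2f_0-k$.

A solution containing site $0$ satisfies $PI\ge1$ exactly when its other sites have $Z\ge k$. By Lemma 11, this is possible exactly when there is an independent set of size $k$. Such a solution has profit at least $f_0$, whereas every solution without site $0$ has profit at most $D$. A $C$-approximation therefore opens site $0$ exactly on the yes-instances. □

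## 7. Conclusion

For Euclidean distances with a uniform price and production cost, the approximability of the BUFLP is determined by the dimension. In the plane, the entire frontier can be approximated to any fixed accuracy in polynomial time. From three dimensions on, even a rough approximation of its most profitable point is NP-hard. With site-dependent production costs, and on planar networks, an approximation scheme exists with quasi-polynomial running time.

We have not obtained a polynomial-time scheme for this more general setting. The exponent in Theorem 7 is also too large for direct use, and we report no computational experiments. Theorem 13 indicates that the exponent must grow with $1/\varepsilon$, but we have made no attempt to minimize it.
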